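\documentclass[12pt,reqno]{article}

\usepackage{amssymb,amsmath,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\seqnum}[1]{\href{https://oeis.org/#1}{\underline{#1}}}
\newcommand{\des}{\mathrm{des}}
\newcommand{\pk}{\mathrm{pk}}
\newcommand{\red}{\mathrm{red}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{A Short Proof of the Distribution of Peaks over 321-Avoiding Permutations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
Bukata, Kulwicki, Lewandowski, Pudwell, Roth, and Wheeland found the generating function for peaks over 321-avoiding permutations. We give a short, self-contained proof of their theorem. When a 321-avoiding permutation is built from left to right, appending two entries that form a descent offers the same options as appending one arbitrary entry. This observation reduces the theorem to summing a finite geometric series. The proof uses no Dyck paths, no tableaux, and no earlier enumeration.
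\end{abstract}

\section{Introduction}

For a word $u$ of distinct integers, write $\red(u)$ for the permutation whose entries are in the same relative order as those of $u$. For instance, $\red(5284)=3142$. A permutation $\pi=\pi_1\cdots\pi_n$ \emph{avoids} 321 if it has no decreasing subsequence of length three. The set of such permutations of length $n$ is $\mathcal{S}_n(321)$, and $\mathcal{S}_0(321)$ consists of the empty permutation $\epsilon$.

We use two statistics, the numbers of \emph{descents} and of \emph{peaks} of a word:
\[
\des(u)=\left|\{i : u_i>u_{i+1}\}\right|,
\qquad
\pk(u)=\left|\{i : u_{i-1}<u_i>u_{i+1}\}\right|.
\]
Both are 0 on the empty word. As in \cite{BKLPRW19}, $a_{n,k}^{\pk}(321)$ denotes the number of members of $\mathcal{S}_n(321)$ with exactly $k$ peaks (\seqnum{A236406}).

Let $C_i=\frac{1}{i+1}\binom{2i}{i}$ be the $i$th Catalan number, and put
\[
w=z+(q-1)z^2,
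\qquad
G=\frac{1-\sqrt{1-4w}}{2w}=\sum_{i\ge 0}C_iw^i.
\]
We regard $G$ as a formal power series in $z$ whose coefficients are polynomials in $q$. By the quadratic formula,
\begin{equation}\label{E:G}
wG^2=G-1.
\end{equation}

The main theorem of Bukata et al.\ \cite[Theorem 3]{BKLPRW19} says that the numbers $a_{n,k}^{\pk}(321)$ have generating function $1+zG^2$. Our purpose is to give a simpler proof. Section \ref{S:history} describes the earlier approaches and the ideas we borrow. Section \ref{S:peaks} contains the proof, which relies on none of the results cited.

\section{History}\label{S:history}

\subsection{Descents}

Barnabei, Bonetti, and Silimbani \cite{BBS10} used Dyck paths to show that $G$ is the generating function for descents over 321-avoiding permutations (\seqnum{A091156}). Together with Elizalde, they later refined this result \cite[Theorem 5.1]{BBES14}: if $S\subseteq\{1,\dots,n-1\}$ has no two consecutive elements, then exactly $C_{n-|S|}$ members of $\mathcal{S}_n(321)$ have a descent at every position of $S$. Their proof applies the Robinson--Schensted correspondence, joins the two tableaux into a Dyck path, and deletes two steps for each element of $S$. This is the earlier work closest to ours, since it already shows that a prescribed descent counts like a single entry. We find a reason for this within the permutations themselves.

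\subsection{Peaks and Valleys}

Baxter \cite{B14} computed values of $a_{n,k}^{\pk}(321)$, and Bukata et al.\ \cite{BKLPRW19} found the generating function. Their proof passes to Dyck paths by Krattenthaler's bijection \cite{K01}, compares two path statistics, constructs an involution on paths, and then invokes the descent formula of \cite{BBS10}.

The theorem can also be extracted from other work. One can apply inclusion--exclusion to the result of \cite{BBES14} above, that is, set $x_1=1$ and $x_2=x_3=\cdots=q$ in \cite[Corollary 5.2]{BBES14}, and then sum over $n$. Fu, Han, and Lin \cite{FHL20} used Krattenthaler's bijection to count descents jointly with the position of the leftmost descent, and these two statistics determine the number of peaks. Lazar and Linusson \cite{LL24} tracked valleys, which are equivalent to peaks by symmetry, through bijections with set-valued tableaux and bicolored Motzkin paths, and they enumerated those paths. Each of these routes needs a bijection with another family of objects and a translation of the statistic. Our proof needs neither.

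\subsection{Generating Trees}

We grow permutations one entry at a time while recording a label. This is the generating tree method of Chung, Graham, Hoggatt, and Kleiman \cite{CGHK78} and West \cite{W95}, and part (a) of Lemma \ref{L:labels} is a symmetry of West's rule for 123-avoiding permutations. Adin and Roichman \cite{AR04} used an equivalent construction to obtain a multivariate recursion that records inverse descents. Entries are appended on the right by Elizalde \cite{E07}, and two at a time by Lewis \cite{L12} in his work on alternating permutations. The weight $q-1$ is the usual inclusion--exclusion device, as in the cluster method of Goulden and Jackson \cite{GJ79}. Gao et al.\ \cite[Section 3.3]{GKLPZ26} recently used it to express other distributions over 123-avoiding permutations as substitutions into the Catalan series.

What we add is part (b) of Lemma \ref{L:labels}, together with the recurrence in Lemma \ref{L:F} that exploits it.

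\section{Peaks}\label{S:peaks}

\begin{theorem}[Bukata et al.\ \cite{BKLPRW19}]\label{T:main}
\[
\sum_{n\ge 0}\sum_{k\ge 0}a_{n,k}^{\pk}(321)\,q^kz^n
=1+z\left(\frac{1-\sqrt{1-4z+4z^2-4qz^2}}{2z(1-z+qz)}\right)^2.
\]
\end{theorem}

Let $\sigma\in\mathcal{S}_m(321)$. An \emph{extension} of $\sigma$ is a permutation $\pi\in\mathcal{S}_n(321)$ with $n\ge m$ and $\red(\pi_1\cdots\pi_m)=\sigma$. It is a \emph{child} of $\sigma$ if $n=m+1$, and a \emph{falling grandchild} of $\sigma$ if $n=m+2$ and $\pi_{m+1}>\pi_{m+2}$. The \emph{label} $h(\sigma)$ is the greatest $h\le m$ such that the $h$ largest entries of $\sigma$ appear in increasing order. Thus $h(\epsilon)=0$, $h(1)=1$, and $h(213)=2$. Table \ref{T:example} illustrates these definitions and the next lemma.

\begin{table}[hbt]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
label & 1 & 2 & 3\\
\hline
child & 2143 & 3142 & 2134\\
\hline
falling grandchild & 21354 & 21453 & 31452\\
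\hline
\end{tabular}
\caption{The children and falling grandchildren of $213$}
\label{T:example}
\end{table}

\begin{lemma}\label{L:labels}
Suppose $\sigma\in\mathcal{S}_m(321)$ has label $h$.
\begin{enumerate}
\item[(a)] The children of $\sigma$ have labels $1,\dots,h+1$, each occurring once.
\item[(b)] The same is true of the falling grandchildren of $\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A new last entry is specified by the number $j\in\{0,\dots,m\}$ of old entries that exceed it. It creates no 321 pattern exactly when these $j$ largest old entries increase, that is, when $j\le h$. If $j=0$, the child ends in its maximum and has label $h+1$. If $1\le j\le h$, the $j$ largest entries of the child increase and the next largest comes after them, so the label is $j$.

(b) Append two entries in turn, avoiding 321. For them to form a descent, the first must be a new maximum, since an earlier larger entry would complete a 321 pattern. This gives the child with label $h+1$. The second entry then forms a descent exactly when it is not a new maximum. By the proof of (a), these choices give the labels $1,\dots,h+1$, once each.
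\end{proof}

Next we count the extensions of $\sigma\in\mathcal{S}_m(321)$ by the descents among the appended entries. Let
\[
F_\sigma=\sum_{\pi}q^{\des(\pi_{m+1}\cdots\pi_n)}z^{n-m},
\]
where $\pi=\pi_1\cdots\pi_n$ runs over all extensions of $\sigma$, including $\sigma$ itself.

\begin{lemma}\label{L:F}
For every 321-avoiding permutation $\sigma$, we have $F_\sigma=G^{h(\sigma)+1}$.
\end{lemma}

\begin{proof}
With $\alpha$ running over the children of $\sigma$ and $\beta$ over its falling grandchildren, we claim that
\begin{equation}\label{E:rec}
F_\sigma=1+z\sum_{\alpha}F_\alpha+(q-1)z^2\sum_{\beta}F_\beta.
\end{equation}
The term 1 accounts for $\sigma$. Any other extension $\pi$ extends exactly one $\alpha$, so it contributes $q^dz^{n-m}$ to the middle term, where $d=\des(\pi_{m+2}\cdots\pi_n)$. This is its weight in $F_\sigma$ unless $\pi$ has a descent at position $m+1$, that is, unless $\pi$ extends a (unique) $\beta$. In that case $\pi$ has no descent at position $m+2$, because it avoids 321. The last term therefore adds $(q-1)q^dz^{n-m}$, giving the correct total $q^{d+1}z^{n-m}$.

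The equations \eqref{E:rec}, taken over all $\sigma$, have only one solution in power series, because they give each coefficient of $z^r$ in terms of coefficients of lower powers of $z$. So it suffices to check that the series $G^{h(\sigma)+1}$ satisfy them. Substitute these series into the right side of \eqref{E:rec} and write $h=h(\sigma)$. By Lemma \ref{L:labels}, both sums become $G^2+\cdots+G^{h+2}$, and by \eqref{E:G} we obtain
\[
1+wG^2(1+G+\cdots+G^h)=1+(G-1)(1+G+\cdots+G^h)=G^{h+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:main}]
The nonempty 321-avoiding permutations $\pi$ are the extensions of the permutation 1. In such a $\pi$, every descent at a position $i\ge2$ is preceded by an ascent, so $\pk(\pi)=\des(\pi_2\cdots\pi_n)$. The generating function for peaks is therefore $1+zF_1$. Since $h(1)=1$, Lemma \ref{L:F} shows that this equals $1+zG^2$, which is the stated expression.
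\end{proof}

The same argument recovers the descent results of Section \ref{S:history}. Taking $\sigma=\epsilon$ in Lemma \ref{L:F} shows that $G$ is the generating function for descents, as in \cite{BBS10}. Moreover, a member of $\mathcal{S}_n(321)$ with descents prescribed on a set $S$ of nonconsecutive positions is built from $\epsilon$ in $n-|S|$ steps, each passing to a child or to a falling grandchild as $S$ dictates. By Lemma \ref{L:labels}, the number of outcomes is the same as if every step passed to a child. It is thus $|\mathcal{S}_{n-|S|}(321)|=C_{n-|S|}$, as in \cite[Theorem 5.1]{BBES14}.

\end{document}
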